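\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hD}{\hat{\Delta}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{On the price of many covariates for variance estimation\\ in finely stratified experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finely stratified experiment, the variance of the difference-in-means can in general only be estimated conservatively. \citet{fog18} showed that, with a fixed number of covariates, the excess can be reduced asymptotically to the mean squared residual from a regression of the block-level effects on those covariates. We give a version of this theorem that holds at every sample size and for any number of covariates. If no block has leverage above $h\le 1/2$, there is a conservative estimator whose scaled bias is at most
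\[
\phi(h)=\frac{3-\sqrt{1-2h}}{1+\sqrt{1-2h}}\le 3
\]
times that mean squared residual. No estimator, quadratic or otherwise, can guarantee a smaller factor, and for $h>1/2$ none can guarantee a finite one. We then let the data choose the covariates from an arbitrary family. The original limit, with factor one, is attainable for the best member of the family if and only if a Gaussian complexity of the family is of smaller order than the number of blocks $B$. Finally, one estimator, conservative in every finite sample, does asymptotically as well as the best of $e^{o(B)}$ regression-based and graph-based estimators, with a remainder of optimal order. No moment conditions are placed on the covariates.
\end{abstract}

\section{Introduction}
\subsection{Effect modification with many covariates}

A design is finely stratified if each of its blocks has a single treated individual or a single control. Such designs balance covariates well, but they leave no way of estimating the variance from within a block. The usual remedy compares the estimated effects of different blocks \citep{ima08,pas21}. Real differences between the blocks' effects are then counted as noise, and confidence intervals are too wide.

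\citet{fog18} used regression to remove the part of this heterogeneity that covariates explain. His estimators are conservative whether or not the regression is correctly specified. His Theorem 2 identifies their limiting excess as the mean squared residual from regressing the true block effects on the covariates. That theorem takes the covariates to be fixed in number, chosen in advance, and well behaved in their moments. More recently, \citet{bai26} introduced estimators that compare blocks along the edges of a weighted graph. A matching graph captures nonlinear effect modification when effects are smooth and matched blocks are close. It can be poor otherwise, and they propose a regularized graph as a compromise between a matching and the complete graph.

Experiments often have site indicators, interactions and baseline measurements whose number is a sizeable fraction of the number of blocks. Close matches between blocks are then scarce, and leverages do not vanish. As \S\ref{sec:ill} shows, the estimators just described can then have a bias as large in order as the variance itself, even when the covariates explain the effects perfectly. We ask how much of Fogarty's theorem any estimator can retain in this setting, and what it costs to choose the covariates after seeing the outcomes. Theorems \ref{thm:main} and \ref{thm:sharp} answer the first question with an exact constant. Theorems \ref{thm:family} and \ref{thm:select} answer the second.

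\subsection{An insight from the geometry of two subspaces}

Suppose $Y$ has independent coordinates and mean $\theta$. If $A$ is a correlation matrix, that is, positive semidefinite with unit diagonal, then $Y^TAY$ overestimates the sum of the variances by $\theta^TA\theta\ge0$ in expectation. Let $P$ be the residual projection of a regression. We would like a correlation matrix with $A\preceq cP$ and $c$ small, where $\preceq$ is the positive semidefinite order. If all leverages equal $h$, the degrees-of-freedom correction $A=P/(1-h)$ is one. If they differ, rescaling the rows and columns of $P$ repairs its diagonal but in general moves its null space.

Choosing a variance estimator by optimizing over such matrices is an established idea. \citet{muk22} minimize the largest eigenvalue subject to unbiasedness under additivity in split-plot designs, and \citet{har21} and \citet{klo26} treat quadratic estimators in general designs. The closest mathematical result is due to \citet[Theorem 4.2]{sau12}. In our terms, they prove that some correlation matrix annihilates the covariates whenever all leverages are below $1/2$, and that this can fail above $1/2$. The threshold $1/2$ is therefore theirs. Their construction immediately gives $c\le(1-h)^{-2}$. We determine the best possible $c$, show that it binds nonquadratic estimators too, and give a bound that also covers arbitrary leverages.

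The idea is to avoid adjusting the diagonal one entry at a time. By convex separation, it is enough to make the diagonal large on an arbitrary set of blocks and small on its complement. This involves only two subspaces, the range of $P$ and a coordinate subspace. Their principal angles \citep{hal69} reduce the problem to an inequality in one real variable, from which $\phi$ is read off.

\section{The sample average treatment effect}
\subsection{Notation for a finely stratified experiment}

Block $i=1,\dots,B$ has $n_i\ge2$ individuals, of whom either one or $n_i-1$ are treated. Its $n_i$ possible assignments are equally likely, and blocks are assigned independently. Put $N=\sum_in_i$, $w_i=Bn_i/N$ and $n_*=\max_in_i$. Individual $j$ of block $i$ has potential outcomes $r_{1ij}$ and $r_{0ij}$, of which the assignment $Z$ reveals one. Potential outcomes and covariates are fixed, and probabilities refer to the randomization unless we say otherwise. An \emph{estimator} is any measurable function of the assignment, the observed responses and the covariates.

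\subsection{The estimand, the estimator and the benchmark}

Let $\bar\tau_i$ be the average of $r_{1ij}-r_{0ij}$ in block $i$, and let $\hat\tau_i$ be the block's treated-minus-control difference in means. Write
\[
Y_i=w_i\hat\tau_i,\qquad \theta_i=\E Y_i=w_i\bar\tau_i,\qquad \varepsilon_i=Y_i-\theta_i,\qquad v_i=\var(Y_i),\qquad V=\sum_iv_i .
\]
The sample average treatment effect $\bar\Delta=B^{-1}\sum_i\theta_i$ is estimated by $\hD=B^{-1}\sum_iY_i$, and $\var(\hD)=V/B^2$. An estimator $T$ is \emph{conservative} if $\E T\ge\var(\hD)$ for all potential outcomes. Its \emph{scaled bias} is $B\{\E T-\var(\hD)\}$.

Let $\hat F=\sum_iY_i^4$ and $F=\E\hat F$. We will use
\begin{equation}\label{eq:F}
\sum_i\theta_i^4\le F,\qquad \sum_iv_i^2\le F,\qquad \|\theta\|^2+V\le\sqrt{BF},\qquad \sqrt F\le\E\sqrt{n_*\hat F}\le\sqrt{n_*F}.
\end{equation}
For the lower bound in the last pair, note that $Y_i^4\le n_i\E Y_i^4$ on every assignment. Hence $\hat F\le n_*F$, so $\hat F\le\sqrt F(n_*\hat F)^{1/2}$, and we take expectations. The other bounds follow from the inequalities of Jensen and Cauchy--Schwarz.

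Let $Q$ be any matrix with $B$ rows that does not depend on $Z$. Fogarty's choice has as columns an intercept, the weights and the weighted block means of the covariates. Write $L$ for the rank of $Q$, $H_Q$ for the orthogonal projection onto its column space, $P_Q=I-H_Q$, and $h_i=(H_Q)_{ii}$ for the leverages. Our benchmark is the heterogeneity that $Q$ leaves unexplained,
\[
\rho(Q)=B^{-1}\theta^TP_Q\theta .
\]

\section{A comparison of existing variance estimators}\label{sec:existing}

For a fixed symmetric matrix $A$, put $S^2(A)=B^{-2}Y^TAY$. By independence,
\begin{equation}\label{eq:bias}
B\{\E S^2(A)-\var(\hD)\}=B^{-1}\sum_i(A_{ii}-1)v_i+B^{-1}\theta^TA\theta .
\end{equation}
With $\Lambda=\diag(1-h_i)$, the two main estimators of \citet{fog18} are
\[
S_1^2(Q)=S^2(\Lambda^{-1/2}P_Q\Lambda^{-1/2}),\qquad S_2^2(Q)=S^2(P_Q\Lambda^{-2}P_Q).
\]
His Theorem 2 states that $B\{S_\ell^2(Q)-\var(\hD)\}\to\lim\rho(Q)$ in probability for $\ell=1,2$. It assumes that $L$ is fixed, that block sizes and the fourth moments of outcomes and covariates are bounded, and that several second moments converge. The first matrix is a correlation matrix but need not annihilate $Q$. The second annihilates $Q$ but has too large a diagonal. Both defects matter once the leverages stay away from zero.

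For equal block sizes, the degree-calibrated estimators of \citet{bai26} are $B^{-2}\sum_{i<j}\pi_{ij}(Y_i-Y_j)^2$, where the weights $\pi_{ij}\ge0$ are symmetric and $\sum_{j\neq i}\pi_{ij}=1$. Each has the form $S^2(A)$ for a correlation matrix $A\preceq2I$.

A third construction takes $A=P_Q\diag(\psi)P_Q$ and solves the linear equations $A_{ii}=1$ for $\psi$. It goes back to \citet{har69}, and related equations are used for regressions with many covariates by \citet{cat18}. The proof of Theorem 4.2 in \citet{sau12} shows that there is a solution with $\psi\ge0$ when $\max_ih_i<1/2$. Then $\psi_i(1-h_i)^2\le A_{ii}=1$, so this correlation matrix satisfies
\begin{equation}\label{eq:hrk}
A\preceq P_Q\Lambda^{-2}P_Q\preceq(1-\max_ih_i)^{-2}P_Q\preceq 4I .
\end{equation}

\section{Conservative variance estimators with many covariates}
\subsection{A recipe with correlation matrices}

The function $\phi$ defined in the abstract increases from $\phi(0)=1$ to $\phi(1/2)=3$. Its inverse on $[1,3]$ is $c\mapsto4(c-1)/(1+c)^2$.

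\begin{proposition}\label{prop:matrix}
Let $Q$ be arbitrary, let $\eta\in[0,1/2]$, and put
\[
c=\phi(\eta),\qquad a_i=\min\Big\{1,\ \frac{(1+c)^2}{4}(h_i-\eta)_+\Big\}.
\]
There is a correlation matrix $A$ with $A\preceq cP_Q+\diag(a_1,\dots,a_B)$. In particular $A\preceq4I$.
\end{proposition}

\begin{proof}
Write $P=P_Q$, $t=1/c$ and $\beta=(1+t)^2/(4t)\ge1$. For $u\in[0,1]$ let $m(u)=\min(1,t/u)$, with $m(0)=1$. Then
\begin{equation}\label{eq:scalar}
(1-u)m(u)\ge1-\beta u .
\end{equation}
For $u\le t$ this holds because $\beta\ge1$. For $u>t$ it is the inequality $t/u+\beta u\ge2\sqrt{\beta t}=1+t$.

\emph{Step 1.} We show that for each $\mathcal S\subseteq\{1,\dots,B\}$ there is a matrix $G$ with
\begin{equation}\label{eq:step1}
0\preceq G\preceq P,\qquad G_{ii}\ge1-\beta h_i\quad(i\in\mathcal S),\qquad G_{ii}\le t\quad(i\notin\mathcal S).
\end{equation}
Let $C$ be the projection onto the coordinates outside $\mathcal S$. Choose an orthonormal basis $(p_k)$ of the range of $P$ consisting of eigenvectors of $PCP$, with eigenvalues $u_k\in[0,1]$. The vectors $Cp_k$ are mutually orthogonal with squared lengths $u_k$. The vectors $(I-C)p_k$ are mutually orthogonal with squared lengths $1-u_k$. Set $G=\sum_km(u_k)p_kp_k^T$, so that $0\preceq G\preceq P$.

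For $i\notin\mathcal S$, Bessel's inequality gives
\[
G_{ii}\le t\sum_{k:u_k>0}\frac{p_{ki}^2}{u_k}\le t .
\]
For $i\in\mathcal S$, it shows that the numbers $p_{ki}^2/(1-u_k)$, over $k$ with $u_k<1$, sum to at most one. Let $U$ be a random variable that takes the value $u_k$ with these probabilities and the value $1$ with the remaining probability. Since $p_{ki}=0$ when $u_k=1$, we have $\E(1-U)=\sum_kp_{ki}^2=1-h_i$. By (\ref{eq:scalar}),
\[
G_{ii}=\E\{(1-U)m(U)\}\ge1-\beta\,\E U=1-\beta h_i .
\]

\emph{Step 2.} Let $\ell_i=\max\{0,\min(t,1-\beta h_i)\}$. We claim that some $G$ with $0\preceq G\preceq P$ has its diagonal in the box $\prod_i[\ell_i,t]$. The box and the set of such diagonals are compact and convex. If they were disjoint, some $d\in\mathbb R^B$ would satisfy $\sum_id_ix_i>\sum_id_iG_{ii}$ for all $x$ in the box and all such $G$. Take $\mathcal S=\{i:d_i>0\}$, let $x_i=\ell_i$ on $\mathcal S$ and $x_i=t$ elsewhere, and take $G$ from (\ref{eq:step1}). Then $d_iG_{ii}\ge d_ix_i$ for every $i$, a contradiction.

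\emph{Step 3.} With $G$ from Step 2, let $A=cG+\diag(1-cG_{ii})$. Since $G_{ii}\le t$, this is a correlation matrix. Also $cG\preceq cP$ and
\[
1-cG_{ii}\le1-c\ell_i=\min\{1,(1-c+c\beta h_i)_+\}=a_i,
\]
because $c\beta=(1+c)^2/4$ and $c-1=\eta(1+c)^2/4$.
\end{proof}

Let $A_{Q,\eta}$ be any matrix as in Proposition \ref{prop:matrix}, and define
\[
S_*^2(Q,\eta)=S^2(A_{Q,\eta}).
\]
Finding $A_{Q,\eta}$ is a semidefinite feasibility problem that involves no outcomes. For $\eta=0$ the solution is explicit, $A_{Q,0}=P_Q+\diag(h_i)$, since the upper bound already has unit diagonal.

\subsection{Finite-sample and asymptotic performance}

Asymptotic statements refer to a sequence of experiments with $B\to\infty$, along which every quantity may change. They use the following conditions.

\begin{condition}[Bounded block sizes]\label{c:size}
$n_*=O(1)$.
\end{condition}
\begin{condition}[Bounded fourth moments]\label{c:mom}
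$F=O(B)$.
\end{condition}

Since $\E Y_i^4\le8w_i^4n_i^{-1}\sum_j(r_{1ij}^4+r_{0ij}^4)$, Fogarty's moment condition on the outcomes implies Condition \ref{c:mom}. We do not need his conditions on the covariates or on the existence of limits.

\begin{theorem}\label{thm:main}
Let $Q$ be arbitrary and let $\eta\in[0,1/2]$.
\begin{enumerate}
\item[(a)] For every $B$ and all potential outcomes,
\[
0\le B\{\E S_*^2(Q,\eta)-\var(\hD)\}\le\phi(\eta)\rho(Q)+\frac1B\sum_ia_i\theta_i^2 .
\]
If all leverages are at most $\eta$, the last term is zero. The estimator is then unbiased whenever $\theta$ lies in the column space of $Q$.
\item[(b)] Under Condition \ref{c:mom}, $B\{S_*^2(Q,\eta)-\E S_*^2(Q,\eta)\}\overset{p}{\to}0$, whatever the rank of $Q$.
\item[(c)] Under Condition \ref{c:mom}, if $L=o(B)$ then $B\{S_*^2(Q,0)-\var(\hD)\}-\rho(Q)\overset{p}{\to}0$.
\end{enumerate}
\end{theorem}

The proofs of all theorems are in the appendix. Part (c) gives Fogarty's limit for any $o(B)$ covariates, even when some blocks have leverage one. Parts (a) and (b) give a purely multiplicative bound for as many as $B/2$ covariates. The factor is modest: $\phi(0.1)\approx1.11$, $\phi(0.25)\approx1.34$ and $\phi(0.4)\approx1.76$. In fact $\phi(h)=(1-h)^{-1}+O(h^3)$, so for small $h$ unequal leverages cost little beyond the degrees-of-freedom correction.

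\subsection{The factor cannot be improved}

A nonquadratic estimator might be hoped to do better, particularly one that is conservative only in the limit. We allow both freedoms. Fix a sequence of designs and of nonempty families $\cQ$ of covariate matrices, and put $\rho(\cQ)=\inf_{Q\in\cQ}\rho(Q)$. Say that the factor $c$ is \emph{attainable} for $\cQ$ if some sequence of estimators $T$ satisfies
\begin{equation}\label{eq:attain}
\pr\big[-\delta\le B\{T-\var(\hD)\}\le c\rho(\cQ)+\delta\big]\to1
\end{equation}
for every $\delta>0$ and every sequence of potential outcomes obeying Condition \ref{c:mom}. By Theorem \ref{thm:main}, $\phi(h)$ is attainable for $\{Q\}$ whenever the leverages are at most $h\le1/2$.

\begin{theorem}\label{thm:sharp}
Suppose that either $0<h\le1/2$ and $0\le c<\phi(h)$, or $1/2<h\le1$ and $0\le c<\infty$. There is a sequence of paired experiments, with matrices $Q$ that contain an intercept and have all leverages at most $h$, for which the following hold.
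\begin{enumerate}
\item[(a)] In none of these experiments does a nonnegative estimator $T$ satisfy $0\le B\{\E T-\var(\hD)\}\le c\rho(Q)$ for all potential outcomes.
\item[(b)] The factor $c$ is not attainable for $\{Q\}$.
\end{enumerate}
\end{theorem}

The best factor that can be guaranteed from the largest leverage thus rises continuously to $3$ at $h=1/2$, and is infinite beyond it.

\section{Letting the data choose}
\subsection{When the choice of covariates is asymptotically free}

Let $\cQ$ be any nonempty family of covariate matrices, finite or not, that does not depend on $Z$. With $g$ standard normal in $\mathbb R^B$, define
\[
|y|_\cQ=\sup_{Q\in\cQ}\|H_Qy\|,\qquad \omega(\cQ)=\E|g|_\cQ^2 .
\]
Thus $\omega(\cQ)$ is the sum of squares that the best-fitting member explains in pure noise, on average. For a single matrix it equals the rank. Let
\[
S_\cQ^2=\frac1{B^2}\Big[\inf_{Q\in\cQ}Y^TP_QY+12\{B\omega(\cQ)\}^{1/4}(n_*\hat F)^{1/2}\Big].
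\]

\begin{theorem}\label{thm:family}
The estimator $S_\cQ^2$ is conservative for every $B$. For any sequence of finely stratified designs satisfying Condition \ref{c:size} and any families $\cQ$, the factor one is attainable if and only if $\omega(\cQ)=o(B)$. In that case, under Condition \ref{c:mom},
\[
B\{S_\cQ^2-\var(\hD)\}-\rho(\cQ)\overset{p}{\to}0 .
\]
\end{theorem}

The condition $L=o(B)$ in Theorem \ref{thm:main}(c) is therefore necessary for every sequence of matrices, not only for unfavourable ones. If $\cQ$ has $M$ members of rank at most $L$, Jensen's inequality gives $e^{\omega(\cQ)/4}\le M\,\E e^{\chi^2_L/4}=M2^{L/2}$, so
\begin{equation}\label{eq:omega}
\omega(\cQ)\le2L+4\log M .
\end{equation}
For example, one may search over all subsets of $s$ out of $K$ arbitrary covariates and obtain Fogarty's limit for the best subset, provided that $s\log(eK/s)=o(B)$.

\subsection{Choosing among large models and graphs}

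When the rank is proportional to $B$, irrelevant covariates inflate the bias, and the practitioner would like to compare large models with small ones and with graph-based estimators. Let $A_1,\dots,A_M$ be correlation matrices that do not depend on $Z$ and satisfy $A_m\preceq4I$. Define
\[
S_{\min}^2=\min_mS^2(A_m)+B^{-2}(28\,n_*\hat F\log M)^{1/2},\qquad b_{\min}=\min_mB^{-1}\theta^TA_m\theta .
\]
By (\ref{eq:bias}), $b_{\min}$ is the scaled bias of the candidate that would be chosen if the true effects were known.

\begin{theorem}\label{thm:select}
\begin{enumerate}
\item[(a)] For every $B$ and all potential outcomes,
\[
0\le B\{\E S_{\min}^2-\var(\hD)\}\le b_{\min}+B^{-1}(28\,n_*F\log M)^{1/2}.
\]
\item[(b)] Under Conditions \ref{c:size} and \ref{c:mom}, if $\log M=o(B)$ then $B\{S_{\min}^2-\var(\hD)\}-b_{\min}\overset{p}{\to}0$.
\item[(c)] For $B$ pairs and any integer $1\le k\le B/4$, there is a list of $M=2^k$ such matrices with the following property. If an estimator satisfies $0\le B\{\E T-\var(\hD)\}\le b_{\min}+\kappa$ for all potential outcomes in $[-1,1]$, then $\kappa\ge\{k/(8B)\}^{1/2}$.
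\end{enumerate}
\end{theorem}

Under the two conditions the remainder in (a) is $O\{(\log M/B)^{1/2}\}$, and (c) shows that this order is optimal. The list may contain any $A_{Q,\eta}$ and any degree-calibrated graph. When the leverages of $Q$ are below $1/2$, it may also contain the matrix of $S_1^2(Q)$, and the matrix in (\ref{eq:hrk}), whose estimator never exceeds $S_2^2(Q)$. The next result therefore compares $S^2_{\min}$ with all the estimators of \S\ref{sec:existing} at once.

\begin{corollary}\label{cor}
Assume Conditions \ref{c:size} and \ref{c:mom} and $\log M=o(B)$. Then $B\{S_{\min}^2-\min_mS^2(A_m)\}\overset{p}{\to}0$. If also $\liminf V/B>0$, the interval $\hD\pm z_{1-\alpha/2}S$ covers $\bar\Delta$ with probability at least $1-\alpha-o(1)$. Here $S^2$ may be $S_{\min}^2$, $S_*^2(Q,\eta)$, or $S_\cQ^2$ with $\omega(\cQ)=o(B)$.
\end{corollary}

\begin{proof}
The first claim follows from (\ref{eq:F}) and Markov's inequality. Since $\sum_i\E\varepsilon_i^4/V^2\le16F/V^2\to0$, Lyapunov's theorem shows that $(\hD-\bar\Delta)/\var(\hD)^{1/2}$ is asymptotically standard normal. Theorems \ref{thm:main}, \ref{thm:family} and \ref{thm:select} give $S^2/\var(\hD)\ge1-o_p(1)$ in each case.
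\end{proof}

In particular, listing both a matching and the complete graph removes, to first order, the tradeoff between them described by \citet{bai26}.

\section{An illustration: site-specific trends}\label{sec:ill}

Consider $B/7$ sites with seven pairs each. Within each site a covariate takes the values $x=-3,\dots,3$. Let $Q$ contain an intercept and a slope for every site. Then $L=2B/7$, and the leverages $(4+x^2)/28$ lie in $[1/7,13/28]$. Suppose that the effect at value $x$ in site $l$ is $\mu(s_l+s_l'x)$, where $s_l,s_l'\in\{-1,1\}$. Then $\rho(Q)=0$, and $S_*^2(Q,13/28)$ is exactly unbiased, as is the estimator based on (\ref{eq:hrk}).

The estimators of \citet{fog18} and \citet{bai26} have scaled biases that do not vanish. For $S_2^2(Q)$, the identity $\sum_{j\ne i}(H_Q)_{ij}^2=h_i(1-h_i)$ gives $A_{ii}-1\ge(7/6)^2h_i(1-h_i)\ge1/6$. Its expectation is thus at least $7/6$ of the true variance.

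For $S_1^2(Q)$, let $u_x=\{28/(24-x^2)\}^{1/2}$, with average $\bar u$. Separating the even and odd parts in $x$ shows that each site contributes at least $\mu^2\sum_x(u_x-\bar u)^2$ to $\theta^TA\theta$. The scaled bias therefore exceeds $0.012\mu^2$. The same bound holds under the constant effect $\mu$, for which the classical paired estimator is unbiased. So Fogarty's conclusion that covariates do no harm asymptotically fails for his estimators in this regime. Corollary \ref{cor} restores it.

For any degree-calibrated graph fixed in advance, average over independent uniform signs. Each $(\theta_i-\theta_j)^2$ with $i\ne j$ has average at least $\mu^2$, and $\sum_{i<j}\pi_{ij}=B/2$. Hence some choice of signs gives a scaled bias of at least $\mu^2/2$.

\section{Discussion}

Exploiting effect modification is asymptotically free exactly when the family of models explains a vanishing share of pure noise. For a single larger model with leverages at most $h\le1/2$, the exact worst-case price is the factor $\phi(h)$. The lower bounds concern estimation of the variance of the unadjusted difference-in-means, measured against $\rho$ or $b_{\min}$. They do not assert that our estimators are best at each particular population. We have not optimized the constants in the penalties of $S_\cQ^2$ and $S_{\min}^2$, and these penalties can be large in small experiments. They serve only to secure conservativeness in finite samples, and the asymptotic conclusions hold without them. The estimator $S_*^2$ has no penalty.

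Particular matrices can behave well beyond leverage $1/2$. For Gaussian covariates, whether some correlation matrix annihilates $Q$ is the ellipsoid fitting problem of \citet{sau12}, whose threshold is the subject of recent work by \citet{mis26} and \citet{del26}. Finally, Theorem \ref{thm:main}(a) uses only independence across blocks, so it also applies to Fogarty's conditional average treatment effect. His warning that such estimators can be anticonservative for the population average treatment effect applies here as well.

\appendix
\section{Lemmas}

\begin{lemma}\label{lem:conc}
Under Condition \ref{c:mom}, $Y^TAY=V+\theta^TA\theta+o_p(B)$ for any sequence of correlation matrices $A\preceq4I$.
\end{lemma}

\begin{proof}
Write $Y^TAY=\theta^TA\theta+2\theta^TA\varepsilon+\varepsilon^TA\varepsilon$. The last term has mean $V$. Since $\sum_{j\ne i}A_{ij}^2=(A^2)_{ii}-1\le3$ and $2v_iv_j\le v_i^2+v_j^2$,
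\[
\var(\varepsilon^TA\varepsilon)\le\sum_i\E\varepsilon_i^4+2\sum_{i\ne j}A_{ij}^2v_iv_j\le16F+6F .
\]
By (\ref{eq:F}), $\var(\theta^TA\varepsilon)\le16\|\theta\|^2\max_iv_i\le16F\sqrt B$. Both variances are $o(B^2)$.
\end{proof}

The lower bounds use the classical method of two mixtures \citep[Chapter 2]{tsy09}. For a diagonal matrix $D$, let $D^+$ and $D^-$ be its positive and negative parts, so that $D=D^+-D^-$.

\begin{lemma}\label{lem:prior}
Fix a finely stratified design, a matrix $\Sigma\succeq0$ and a diagonal matrix $D\preceq\Sigma$. There are centred Gaussian distributions $\Pi_0$ and $\Pi_1$ for the potential outcomes that induce the same law for the observed data, and such that
\begin{align*}
\text{under }\Pi_0:&\quad\theta\sim\mathcal N(0,\Sigma),&v_i&=D^-_{ii}\,\chi^2_{n_i-1}/(n_i-1),\\
\text{under }\Pi_1:&\quad\theta\sim\mathcal N(0,\Sigma-D),&v_i&=D^+_{ii}\,\chi^2_{n_i-1}/(n_i-1),
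\end{align*}
with independent chi-squared variables. Moreover, if $T$ attains the factor $c$, then (\ref{eq:attain}) also holds for random potential outcomes that are independent of $Z$ and have $F=O_p(B)$. Here $\theta$, $v_i$, $F$ and $\var(\hD)$ are computed given the potential outcomes.
\end{lemma}

\begin{proof}
Draw $\theta$ as stated. Let $d_i=D_{ii}^-$ under $\Pi_0$ and $d_i=D_{ii}^+$ under $\Pi_1$. With independent standard normal $g_{ij}$, whose block means are $\bar g_i$, put
\[
\xi_{ij}=\theta_i+\{d_in_i/(n_i-1)\}^{1/2}(g_{ij}-\bar g_i).
\]
If block $i$ has one treated individual, set $(r_{1ij},r_{0ij})=(\xi_{ij}/w_i,0)$. Otherwise set $(r_{1ij},r_{0ij})=(0,-\xi_{ij}/w_i)$. Then $Y_i=\xi_{iJ_i}$, where $J_i$ indexes the treated individual in the first case and the control in the second. As $J_i$ is uniform, $Y_i$ has mean $\theta_i$ and the stated variance. The observed data are a function of $(Z,Y)$. Given $Z$, the vector $Y$ is centred normal, with covariance $\Sigma+D^-$ under $\Pi_0$ and $\Sigma-D+D^+$ under $\Pi_1$. These matrices are equal.

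For the last claim, fix $\delta$ and a constant $C$. The convergence in (\ref{eq:attain}) is uniform over potential outcomes with $F\le CB$, for otherwise a sequence of nearly worst cases would violate it. Integrate over the potential outcomes, and then let $C\to\infty$.
\end{proof}

The next lemma is a standard symmetrization and contraction argument \citep{led91}, combined with truncation.

\begin{lemma}\label{lem:width}
For any family $\cQ$, $\E|\varepsilon|_\cQ^2\le8\pi\{\omega(\cQ)F\}^{1/2}$.
\end{lemma}

\begin{proof}
The function $|\cdot|_\cQ$ is a seminorm bounded by $\|\cdot\|$. For a random vector $X$ put $\nu(X)=(\E|X|_\cQ^2)^{1/2}$. Let $Y'$ be a copy of $Y$, let $s$ be a vector of uniform signs and let $g$ be standard normal, with $Y,Y',s,g$ independent. Write $\circ$ for the coordinatewise product. By Jensen's inequality and $\E|g_i|=(2/\pi)^{1/2}$,
\[
\nu(\varepsilon)\le\nu(Y-Y')=\nu\{s\circ(Y-Y')\}\le2\nu(s\circ Y)\le\sqrt{2\pi}\,\nu(g\circ Y).
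\]
For $\zeta>0$, split $Y$ into its coordinates with $|Y_i|\le\zeta$ and the rest. On $[-\zeta,\zeta]^B$ the convex function $y\mapsto\E|g\circ y|_\cQ^2$ is largest at a vertex, where it equals $\zeta^2\omega(\cQ)$. The remaining coordinates have expected squared length at most $F/\zeta^2$. Hence $\nu(g\circ Y)\le\zeta\omega(\cQ)^{1/2}+F^{1/2}/\zeta$. Taking the infimum over $\zeta$ gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Part (a) follows from (\ref{eq:bias}) and Proposition \ref{prop:matrix}. Part (b) is Lemma \ref{lem:conc}. For (c), the scaled bias of $S_*^2(Q,0)$ equals $\rho(Q)+B^{-1}\sum_ih_i\theta_i^2$. Since $\sum_ih_i^2\le\sum_ih_i=L$, the second term is at most $(LF)^{1/2}/B\to0$. Now apply (b).\qed

\section{Proof of Theorem \ref{thm:sharp}}

\emph{Step 1: an extremal matrix.} We find a matrix $Q_0$, with $B_0$ rows and all leverages strictly below $h$, such that no correlation matrix satisfies $A\preceq cP_0$, where $P_0=P_{Q_0}$. Any such $A$ would have $AQ_0=0$, and so $A=P_0AP_0$.

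For $h>1/2$ we use the example of \citet{sau12}, namely $Q_0=(\sqrt u,\sqrt{1-u})^T$ with $1/2<u<h$. Here $AQ_0=0$ forces $|A_{12}|>1$, which is impossible.

For $h\le1/2$, choose a rational $\gamma\in(\sqrt{1-2h},1)$ with $(3-\gamma)/(1+\gamma)>c$. Choose integers $a>b>0$ with $b$ even and $b/a=1-\gamma$. Let $U$ be the $a\times b$ matrix whose $j$th row has entries $\sqrt{2/a}\cos(2\pi jl/a)$ and $\sqrt{2/a}\sin(2\pi jl/a)$ for $l=1,\dots,b/2$. Its columns are orthonormal and its rows have squared length $b/a$. With $u=(1+\gamma)/2$ and $t=(1-u)/u$, define
\[
Q_0=\begin{pmatrix}\sqrt u\,U\\ \sqrt{1-u}\,I_b\end{pmatrix},\qquad
Q_0'=\begin{pmatrix}\sqrt{1-u}\,U\\ -\sqrt u\,I_b\end{pmatrix},\qquad
J=\begin{pmatrix}I_a&0\\0&-tI_b\end{pmatrix}.
\]
The columns of $Q_0$ are orthonormal. Its leverages are $ub/a=(1-\gamma^2)/2<h$ and $1-u=(1-\gamma)/2$, which is smaller still.

The range of $P_0$ is the orthogonal sum of $\mathcal U=\{(x,0):U^Tx=0\}$, which has dimension $a-b$, and the column space of $Q_0'$. The matrix $J$ fixes every vector of $\mathcal U$, and $Q_0'^TJQ_0'=(1-u-tu)I_b=0$. Therefore $P_0JP_0$ is the orthogonal projection onto $\mathcal U$. A correlation matrix $A\preceq cP_0$ would give
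\[
a-tb=\tr(JA)=\tr(P_0JP_0A)\le c(a-b),
\]
and hence
\[
c\ge\frac{1-(1-\gamma)^2/(1+\gamma)}{\gamma}=\frac{3-\gamma}{1+\gamma},
\]
contrary to the choice of $\gamma$.

\emph{Step 2: duality.} The compact convex set of correlation matrices is disjoint from the closed convex set $\{X:X\preceq cP_0\}$ of symmetric matrices. So some symmetric $\Sigma_0$ satisfies
\[
\min_A\tr(\Sigma_0A)>\sup_{X\preceq cP_0}\tr(\Sigma_0X),
\]
the minimum being over correlation matrices. The supremum is finite only if $\Sigma_0\succeq0$, and it then equals $c\,\tr(\Sigma_0P_0)$. By semidefinite duality, the minimum equals $\max\{\tr D:D\text{ diagonal},\ D\preceq\Sigma_0\}$, since both programs are strictly feasible. Thus there is a diagonal $D_0\preceq\Sigma_0$ with
\[
\Gamma=\tr D_0-c\,\tr(\Sigma_0P_0)>0 .
\]

\emph{Step 3: replication.} Take $B=kB_0$ pairs and $Q=[\mathbf 1,\ I_k\otimes Q_0]$, where $\mathbf 1$ is the vector of ones. Then $P_Q\preceq I_k\otimes P_0$. Let $y=(I_k\otimes P_0)\mathbf 1$. The intercept leaves the leverages unchanged if $y=0$. Otherwise it adds $y_i^2/\|y\|^2$ to the $i$th leverage, and this is at most $1/k$ because $y$ consists of $k$ equal pieces. So all leverages are at most $h$ for large $k$, and we keep only such $k$.

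Apply Lemma \ref{lem:prior} with $\Sigma=I_k\otimes\Sigma_0$ and $D=I_k\otimes D_0$. Let $X=V+c\,\theta^T(I_k\otimes P_0)\theta$, so that $X\ge V+cB\rho(Q)$. The mean of $X$ under $\Pi_0$ is
\[
\tr D^-+ck\,\tr(\Sigma_0P_0)=\tr D^+-k\Gamma,
\]
while the mean of $V$ under $\Pi_1$ is $\tr D^+$.

Suppose $T$ satisfies the inequalities in (a). By Tonelli's theorem, the mean of $B^2T$ is at most $\tr D^+-k\Gamma$ under $\Pi_0$ and at least $\tr D^+$ under $\Pi_1$. But $T$ has the same law under both. This proves (a).

For (b), the $k$ groups of blocks are independent and identically distributed under either distribution, with all moments finite. So $F=O_p(B)$, and $X$ and $V$ differ from their means by $o_p(k)$. If $T$ attained the factor $c$, Lemma \ref{lem:prior} would make the probability of the event $\{B^2T>\tr D^+-k\Gamma/2\}$ tend to zero under $\Pi_0$ and to one under $\Pi_1$. This is again impossible.\qed

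\section{Proof of Theorem \ref{thm:family}}

Write $\omega=\omega(\cQ)$ and $\nu^2=\E|\varepsilon|_\cQ^2\le V$. For every $y$ we have $\inf_Qy^TP_Qy=\|y\|^2-|y|_\cQ^2$. Hence
\begin{equation}\label{eq:dec}
\inf_QY^TP_QY-V-B\rho(\cQ)=\big(\|Y\|^2-\E\|Y\|^2\big)-\big(|Y|_\cQ^2-|\theta|_\cQ^2\big).
\end{equation}
By the triangle inequality, Lemma \ref{lem:width} and (\ref{eq:F}),
\begin{equation}\label{eq:err}
\E\big||Y|_\cQ^2-|\theta|_\cQ^2\big|\le\nu(2\|\theta\|+\nu)\le\sqrt{8\pi}\,(\omega F)^{1/4}\cdot\sqrt5\,(BF)^{1/4}\le12(B\omega)^{1/4}\sqrt F .
\end{equation}
By (\ref{eq:F}), the penalty in $B^2S_\cQ^2$ has expectation at least the right side of (\ref{eq:err}). Taking expectations in (\ref{eq:dec}) gives $B^2\E S_\cQ^2\ge V+B\rho(\cQ)\ge V$.

Suppose that $\omega=o(B)$ and that both conditions hold. The first term on the right of (\ref{eq:dec}) has variance at most $F$. The second is $o_p(B)$ by (\ref{eq:err}). The penalty has expectation at most $12(B\omega)^{1/4}(n_*F)^{1/2}=o(B)$. This proves the stated convergence, so the factor one is attainable.

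Conversely, suppose $T$ attains the factor one, and apply Lemma \ref{lem:prior} with $\Sigma=D=I$. Under both distributions $F$ has mean $3B$. Under $\Pi_1$ we have $V=B+o_p(B)$, so $BT\ge1-\delta$ with probability tending to one, for each $\delta>0$. The same is then true under $\Pi_0$. Under $\Pi_0$, however, $V=0$ and $\theta=g$ is standard normal, so with probability tending to one
\[
BT\le B^{-1}(\|g\|^2-|g|_\cQ^2)+\delta\le1-B^{-1}|g|_\cQ^2+2\delta .
\]
Therefore $|g|_\cQ^2/B\overset{p}{\to}0$. These variables are dominated by $\|g\|^2/B$, whose second moment is at most $3$. They are thus uniformly integrable, and $\omega/B\to0$.\qed

\section{Proof of Theorem \ref{thm:select}}

We use the Gaussian H\"older inequality of \citet[Theorem 1]{che15} in the following form. If $X\sim\mathcal N(0,A)$ for a correlation matrix $A\preceq pI$, then for nonnegative measurable functions $f_i$,
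\[
\E\prod_if_i(X_i)\le\prod_i\{\E f_i(X_i)^p\}^{1/p}.
\]

Let $A$ be a matrix in the list, and let $X\sim\mathcal N(0,A)$ be independent of $Y$. Let $\varphi_i$ be the characteristic function of $Y_i$. For $\lambda>0$, the function $y\mapsto e^{-\lambda y^TAy}$ is the characteristic function of $\sqrt{2\lambda}X$. So for any fixed $y_0\in\mathbb R^B$, Fubini's theorem and the inequality with $p=4$ give
\[
\E e^{-\lambda(Y-y_0)^TA(Y-y_0)}\le\E\prod_i|\varphi_i(\sqrt{2\lambda}X_i)|\le\prod_i\big\{\E|\varphi_i(\sqrt{2\lambda}X_i)|^4\big\}^{1/4}.
\]
Now $|\varphi_i|^4$ is the characteristic function of $U_i=(Y_i-Y_i')+(Y_i''-Y_i''')$, formed from independent copies of $Y_i$. We have $\E U_i^2=4v_i$ and $\E U_i^4=2\E(Y_i-Y_i')^4+24v_i^2\le56\,\E Y_i^4$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E|\varphi_i(\sqrt{2\lambda}X_i)|^4=\E e^{-\lambda U_i^2}\le\exp(-4\lambda v_i+28\lambda^2\E Y_i^4).
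\]
Put $\Xi(y_0)=V-\min_m(Y-y_0)^TA_m(Y-y_0)$. Summing over the list yields $\E e^{\lambda\Xi(y_0)}\le Me^{7\lambda^2F}$. The inequalities of Jensen and Markov, each optimized over $\lambda$, now give
\begin{equation}\label{eq:max}
\E\,\Xi(y_0)\le(28F\log M)^{1/2},\qquad \pr\{\Xi(y_0)>\delta B\}\le M\exp\{-\delta^2B^2/(28F)\}.
\end{equation}

\emph{Part (a).} The lower bound follows from the first inequality in (\ref{eq:max}) with $y_0=0$, together with (\ref{eq:F}). For the upper bound, bound the minimum by the term that attains $b_{\min}$, and use (\ref{eq:bias}) and (\ref{eq:F}).

\emph{Part (b).} The penalty in $B^2S^2_{\min}$ is $o_p(B)$. Lemma \ref{lem:conc}, applied to the matrix that attains $b_{\min}$, gives $\min_mY^TA_mY\le V+Bb_{\min}+o_p(B)$. In the other direction,
\[
\min_mY^TA_mY\ge V+Bb_{\min}-\Xi(\theta)-2\max_m|\theta^TA_m\varepsilon| .
\]
By (\ref{eq:max}), the positive part of $\Xi(\theta)$ is $o_p(B)$. Let $\cQ$ consist of the $M$ one-column matrices $A_m\theta$. Then $\max_m|\theta^TA_m\varepsilon|\le4\|\theta\|\,|\varepsilon|_\cQ$. Here $\|\theta\|=O(\sqrt B)$ by (\ref{eq:F}), and $|\varepsilon|_\cQ=o_p(\sqrt B)$ by (\ref{eq:omega}) and Lemma \ref{lem:width}. This proves (b).

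\emph{Part (c).} Let $q=\lfloor B/(4k)\rfloor\ge B/(8k)$. Form $k$ disjoint groups, each consisting of $q$ quartets of blocks. In each group, either match every quartet as $\{12,34\}$ or match every quartet as $\{13,24\}$. Each of these $2^k$ choices defines a correlation matrix $A_m\preceq2I$ through
\[
y^TA_my=\sum_{\{i,j\}\text{ matched}}(y_i-y_j)^2+\sum_{i\text{ unmatched}}y_i^2 .
\]
Let $s$ be uniform on $\{-1,1\}^B$. Let $X_l$ and $X_l'$ be the sums of $s_is_j$ over the matches in group $l$ under its two options. Both have mean zero, and $\min_ms^TA_ms=B-2\sum_l\max(X_l,X_l')$.

The difference $X_l-X_l'$ is a sum of $q$ independent copies of $(s_1-s_4)(s_2-s_3)$. Its second moment is $4q$ and its fourth is $64q+48q(q-1)\le64q^2$. H\"older's inequality gives $\E|X_l-X_l'|\ge(4q)^{3/2}/(8q)=\sqrt q$. Therefore
\[
\E\min_ms^TA_ms=B-\sum_l\E|X_l-X_l'|\le B-(kB/8)^{1/2}.
\]

Set all control outcomes to zero and consider two random populations. In the first, $r_{1i1}=r_{1i2}=s_i$, so that $\theta=s$ and $V=0$. In the second, $r_{1i1}=-r_{1i2}=s_i$, so that $\theta=0$ and $V=B$. In both, $Y$ is uniform on $\{-1,1\}^B$ and independent of $Z$, so $T$ has the same law. The mean of $B^2T$ is at most $B-(kB/8)^{1/2}+B\kappa$ in the first and at least $B$ in the second. Hence $\kappa\ge\{k/(8B)\}^{1/2}$.\qed

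\end{document}
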